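\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\PN}{$\mathcal{P}_N$}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Decentralized Exchangeable Teams with Coupled Drifts in Continuous-time: Suboptimality of Markovian Policies and Sharp Worst-Case Rates for Their Loss}
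\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sanjari, Saldi and Y\"uksel showed that a team of diffusions in which each decision maker (DM) observes its own state loses nothing by using Markovian policies, provided the dynamics are decoupled. We determine what remains of this result when the drifts of $N$ DMs are coupled through their empirical measure. We assume a compact action set, a nondegenerate Lipschitz diffusion coefficient depending only on time and the DM's own state, and a bounded drift and cost that are Lipschitz in the measure in total variation. Our results are as follows: i) Randomized Markovian policies lose $O(N^{-1/2})$, and $O(N^{-1})$ if the dependence on the measure is smooth. Both rates are squared when the coupling is through the states, the drift is affine in the action, and the cost is strongly convex in the action, with a Lipschitz condition on difference quotients. ii) As our main result, we show that all four rates are attained by explicit three-dimensional teams whose data do not depend on $N$. Such teams exist even if the DMs may remember a sliding window of any prescribed length shorter than the horizon. iii) For costs that are only continuous no rate holds, and if the empirical measure enters the diffusion coefficient, the two rates for smooth data fail.
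\end{abstract}

\section{Introduction}

In a stochastic team, several decision makers (DMs) minimize one cost on the basis of different information. A basic structural question is how much of its own past a DM has to remember. A single controller with full observation needs none of it: by the mimicking theorem \cite{Gyo86,BS13}, averaging the control given the present state preserves the time marginals, and hence the cost. The same argument applies to McKean--Vlasov control \cite[Theorem 2.3]{Lac17}. It does not apply to a team with coupled dynamics. There the past of one DM carries information about the present states of the others, and actions can be used to signal, as in Witsenhausen's counterexample \cite{Wit68}.

Sanjari, Saldi and Y\"uksel \cite{SSY24} study exchangeable teams of diffusions under decentralized information. For decoupled dynamics, their Theorem 1 states that restricting to Markovian policies costs nothing, for every population size. Their theory of convex teams is built on this fact. For dynamics coupled through the empirical measure they make no Markovian claim. They treat that case with policies based on the private noises, and they pass to the mean-field (MF) limit under the hypothesis that a Girsanov density tends to one (their Assumption 6). We show that their Theorem 1 does not extend to coupled dynamics, and we find the best possible approximate version of it.

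One can bound the loss of Markovian policies indirectly, by placing the team between the centralized problem and a feedback policy taken from the MF limit. Such bounds inherit the convergence rate of MF control. In settings that differ in detail from ours, this rate is $N^{-1/2}$ for regular data \cite{DDJ24}. For Wasserstein-Lipschitz costs in dimension $d\ge3$, Munoz \cite{Mun26} recently proved that it is $N^{-1/d}$. For smooth convex MF problems with decoupled dynamics, Jackson and Lacker \cite{JL23} bound the gap between centralized and distributed control by $O(N^{-1})$. Sharp propagation of chaos \cite{Lac23a,AL26} gives errors of order $N^{-1}$ for the marginals of exchangeable systems. Comparing each cost separately with its limit cannot go below $N^{-1}$, since the costs themselves have corrections of that order. To our knowledge, sharp rates for the loss of Markovian policies in coupled teams were not known.

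We consider the dynamics and cost
\begin{align}
dX^i_t&=b_t(X^i_t,U^i_t,\mu^N_t)\,dt+\sigma_t(X^i_t)\,dW^i_t,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{(X^j_t,U^j_t)},\label{eq:dyn}\\
J_N&=\E\int_0^T\frac1N\sum_{i=1}^N\hat c(X^i_t,U^i_t,\mu^N_t)\,dt,\label{eq:cost}
\end{align}
where DM$^i$ observes only $X^i_{[0,t]}$, as in \cite[Definition 1]{SSY24}. Our contributions are the following.

\begin{enumerate}
\item In Theorems \ref{thm:up1} and \ref{thm:up2}, we replace an arbitrary decentralized policy by a Markovian one, with a loss of at most the order in the table below. The policy may be asymmetric, discontinuous and path-dependent, and it may signal. We need neither convexity in the measure nor uniqueness of the MF optimizer.
\item In Theorem \ref{thm:low}, we construct teams that attain each entry of the table. They can be chosen so that a sliding window of a prescribed length $\tau<T$ does not improve the order.
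\item In Proposition \ref{prop:norate}, we show that no rate holds under the continuity condition on the cost used in \cite{SSY24}. In Proposition \ref{prop:vol}, we show that the second row of the table fails if $\sigma$ depends on $\mu^N_t$.
\end{enumerate}

The exact worst-case order of the loss is therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
 & General case & Strongly convex case\\[-2mm]
 & & (Assumption \ref{as:cvx})\\ \hline
Lipschitz coupling (Assumption \ref{as:lip}) & $N^{-1/2}$ & $N^{-1}$\\
Smooth coupling (Assumptions \ref{as:lip} and \ref{as:smooth}) & $N^{-1}$ & $N^{-2}$
\end{tabular}
\end{center}

Several of our tools have precedents. The product measure in Lemma \ref{lem:dom} is a path-dependent form of Lacker's independent projection \cite{Lac23b}, constructed as in \cite{Lac18}. Estimating a Girsanov density on short time intervals follows Jabir \cite{Jab19}. Detaching one particle by a change of measure is used in \cite{JTT18}. The identity \eqref{eq:pd} is the continuous-time form of the performance difference lemma \cite{KL02}.

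\section{Exchangeable Teams with Coupled Dynamics}

\subsection{The Team \texorpdfstring{\PN}{PN} and Sets of Policies}

Let $N\ge2$, $\X=\R^d$ and $\mathcal C=C([0,T];\X)$, and let $\UU$ be a compact subset of a Euclidean space. The initial states are i.i.d., and $W^1,\dots,W^N$ are independent Wiener processes, independent of the initial states.

\begin{definition}
A \emph{policy} of DM$^i$ is a progressively measurable map $\gamma^i:[0,T]\times\mathcal C\to\mathcal P(\UU)$. It is \emph{deterministic} if its values are Dirac measures. It has \emph{window $\tau$} if $\gamma^i_t(\omega)$ depends only on the restriction of $\omega$ to $[(t-\tau)^+,t]$, and it is \emph{Markovian} if it has window $0$. A profile $\gamma=(\gamma^1,\dots,\gamma^N)$ is \emph{symmetric} if its components coincide.
\end{definition}

We write $\Gamma_N$ for the set of all profiles and $\Gamma^\tau_N$ for those with window $\tau$. Thus $\Gamma_N^0$ consists of the randomized Markov policies of \cite[Definition 5]{SSY24}. Randomized actions are averaged independently across DMs. That is, for $\bx\in\X^N$ and $\bq\in\mathcal P(\UU)^N$, and with $\mu=\frac1N\sum_j\delta_{(x^j,u^j)}$, we put
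\[
b^k_t(\bx,\bq)=\int b_t(x^k,u^k,\mu)\prod_jq^j(du^j),\qquad
c(\bx,\bq)=\frac1N\sum_k\int\hat c(x^k,u^k,\mu)\prod_jq^j(du^j).
\]
Under $\gamma$, the drifts in \eqref{eq:dyn} and the running cost in \eqref{eq:cost} are these functions evaluated at $x^j=X^j_t$ and $q^j=\gamma^j_t(X^j)$. Under Assumption \ref{as:lip} below, Girsanov's theorem gives a weak solution that is unique in law. We denote its law on $\mathcal C^N$ by $P^\gamma$ and its cost by $J_N(\gamma)$. The team problem \PN\ is to minimize $J_N$, and we study
\[
\Delta_N(\tau):=\inf_{\gamma\in\Gamma_N^\tau}J_N(\gamma)-\inf_{\gamma\in\Gamma_N}J_N(\gamma).
\]
Clearly $0\le\Delta_N(\tau)\le\Delta_N(0)$. Drawing a profile at random at time zero, with private or common randomness, only averages the costs. It therefore changes neither infimum.

\subsection{Assumptions on the Coupling}

All coefficients are Borel measurable, $K$ is a fixed constant, and $\|\rho\|_\TV=\sup_A|\rho(A)|$.

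\begin{assumption}[Lipschitz coupling]\label{as:lip}
The matrices $\sigma_t(x)$ and $\sigma_t(x)^{-1}$ are bounded by $K$, and $\sigma$ is $K$-Lipschitz in $(t,x)$. For $h=b_t$ and $h=\hat c$,
\begin{equation}\label{eq:lip}
|h(x,u,\mu)|\le K,\qquad |h(x,u,\mu)-h(x,u,\mu')|\le K\|\mu-\mu'\|_\TV.
\end{equation}
\end{assumption}

Lipschitz continuity in the bounded-Lipschitz metric implies the second bound in \eqref{eq:lip}. In general that bound is not comparable with the $\mathcal W_2$ condition in \cite[Assumption 5]{SSY24}. The teams in Theorem \ref{thm:low} satisfy both.

\begin{assumption}[Smooth coupling]\label{as:smooth}
For $h=b_t(x,u,\cdot)$ and $h=\hat c(x,u,\cdot)$,
\[
|h(\mu+\rho+\rho')-h(\mu+\rho)-h(\mu+\rho')+h(\mu)|\le K\|\rho\|_\TV\|\rho'\|_\TV
\]
whenever the four arguments are probability measures.
\end{assumption}

This holds, for a suitable $K$, for bounded pairwise interactions and for $C^2$ functions of finitely many integrals of bounded functions.

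\begin{assumption}[Strong convexity in the action]\label{as:cvx}
The set $\UU$ is convex, and $b$ and $\hat c$ depend on $\mu$ only through its state marginal. The drift is affine in $u$, and $\hat c-\frac\kappa2|u|^2$ is convex in $u$ for some $\kappa>0$. For $h=b_t$ and $h=\hat c$, the quotients $(h(x,u,\mu)-h(x,u',\mu))/|u-u'|$, $u\ne u'$, also satisfy the two bounds in \eqref{eq:lip}.
\end{assumption}

\section{Near Optimality of Markovian Policies for \texorpdfstring{\PN}{PN}}

We begin with the following question.
\begin{itemize}
\item[{\bf Q1)}] {\it How much can the cost increase if every DM forgets its past?}
\end{itemize}

In this section and its proofs, the constants $C$ and $\theta$ depend only on $d$, $T$ and $K$. For a function $F$ of $N$ coordinates, $\osc_jF$ is the supremum of $|F(z)-F(z')|$ over pairs that differ only in coordinate $j$. Likewise, $\osc_{ij}F$ is the supremum of the modulus of the mixed second difference in coordinates $i\ne j$.

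We use three lemmas, proved in Appendices \ref{app:dom}--\ref{app:grad}. The first transfers concentration inequalities from independent paths to the coupled team.

\begin{lemma}\label{lem:dom}
Let Assumption \ref{as:lip} hold. There is $\theta>0$ such that for every $\gamma\in\Gamma_N$, some product measure $Q=Q^1\otimes\dots\otimes Q^N$ on $\mathcal C^N$ satisfies $P^\gamma(A)\le\sqrt2\,Q(A)^\theta$ for all Borel sets $A$.
\end{lemma}

The second says that the path of one DM is almost independent of all the other paths together.

\begin{lemma}\label{lem:dec}
Let Assumption \ref{as:lip} hold. Fix $\gamma\in\Gamma_N$ and $i$, and let $P^i$ be the $i$th marginal of $P=P^\gamma$. There is a law $R^i$ for the other $N-1$ paths such that the following holds for all bounded Borel $g:\mathcal C^N\to\R$ and $w:\mathcal C\to\R_+$. Put $e(g)=|\int g\,dP-\int g\,d(P^i\otimes R^i)|$.
\begin{itemize}
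\item[(i)] If $|g(\omega)|\le w(\omega^i)$ for all $\omega$, then $e(g)\le CN^{-1/2}\|w\|_{L^2(P^i)}$.
\item[(ii)] If $\osc_jg(\omega^i,\cdot)\le w(\omega^i)/N$ for all $\omega^i$ and $j\ne i$, then $e(g)\le CN^{-1}\|w\|_{L^2(P^i)}$.
\end{itemize}
\end{lemma}

The third controls the sensitivity of the cost to individual states. It requires no regularity of the feedback maps.

\begin{lemma}\label{lem:grad}
Let Assumption \ref{as:lip} hold, and let $V(t,\bx)$ be the expected cost on $[t,T]$ of a profile in $\Gamma_N^0$ started from $\bx$. Then $|\nabla_iV|\le C/N$ for all $i$. If Assumption \ref{as:smooth} also holds, then $\osc_j\nabla_iV(t,\cdot)\le C/N^2$ for all $j\neq i$.
\end{lemma}

Given $\gamma\in\Gamma_N$, disintegration provides Borel kernels $\nu^i$ such that
\[
\nu^i_t(X^i_t)=\E^{P^\gamma}\big[\gamma^i_t(X^i)\,\big|\,X^i_t\big]\qquad\text{for a.e. }t.
\]
We call $\nu\in\Gamma_N^0$ the \emph{Markovian projection} of $\gamma$. It can be taken symmetric if $\gamma$ is symmetric. In the next two theorems, which are proved in Appendix \ref{app:up}, we set
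\[
\lambda_N=N^{-1}\ \text{ if Assumption \ref{as:smooth} holds},\qquad \lambda_N=N^{-1/2}\ \text{ otherwise}.
\]

\begin{theorem}\label{thm:up1}
Let Assumption \ref{as:lip} hold. For every $\gamma\in\Gamma_N$, the Markovian projection satisfies $|J_N(\nu)-J_N(\gamma)|\le C\lambda_N$. In particular, $\Delta_N(0)\le C\lambda_N$.
\end{theorem}

\begin{theorem}\label{thm:up2}
Let Assumptions \ref{as:lip} and \ref{as:cvx} hold. For $\gamma\in\Gamma_N$, let $\alpha$ be the deterministic Markovian profile in which $\alpha^i_t(x)$ is the mean of $\nu^i_t(x)$. Then
\[
J_N(\alpha)+\frac\kappa{4N}\sum_{i=1}^N\E^{P^\gamma}\!\int_0^T\!\!\int_\UU|u-\alpha^i_t(X^i_t)|^2\,\gamma^i_t(X^i)(du)\,dt\le J_N(\gamma)+\frac{C\lambda_N^2}{\kappa}.
\]
In particular, $\Delta_N(0)\le C\lambda_N^2/\kappa$.
\end{theorem}

The proofs write $J_N(\gamma)-J_N(\nu)$ as a sum of $N$ terms, each of size $O(1/N)$ by Lemma \ref{lem:grad}. The $i$th term would have mean zero if DM$^i$ were independent of the others, so Lemma \ref{lem:dec} gains a factor $\lambda_N$. Under Assumption \ref{as:cvx}, this error is linear in the distance from $\gamma$ to $\alpha$, while Jensen's inequality gives a gain that is quadratic in the same distance. This squares the rate. It also shows that the actions of any $\epsilon$-optimal profile are within mean square distance $O(\epsilon+\lambda_N^2)$ of Markovian ones.

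\section{Suboptimality of Markovian and Finite-Window Policies: Matching Lower Bounds}

Finite windows are a standard substitute for full recall in partially observed control \cite{KY22}. We therefore ask two further questions.
\begin{itemize}
\item[{\bf Q2)}] {\it Can any of the four rates in Theorems \ref{thm:up1} and \ref{thm:up2} be improved?}
\item[{\bf Q3)}] {\it Do they improve if each DM remembers a window of positive length?}
\end{itemize}
The answer to both is no.

\subsection{A Family of Teams Attaining the Four Rates}

Take $T=1$, $\UU=[-1,1]$ and $X^i=(\xi^i,Y^i,Z^i)\in\R^3$. Let $Y^i_0=0$, and let $\xi^i_0$ and $Z^i_0$ be independent and uniform on $[-\pi,\pi]$. For $\eta\in(0,1]$, the dynamics are
\begin{equation}\label{eq:ex}
d\xi^i_t=dW^{i,1}_t,\qquad dY^i_t=m_t\,dt+dW^{i,2}_t,\qquad dZ^i_t=\eta U^i_t\,dt+dW^{i,3}_t,
\end{equation}
where $m_t=\frac1N\sum_j\sin\xi^j_t$. The cost is
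\begin{equation}\label{eq:excost}
\hat c(x,u,\mu)=\frac\kappa2u^2+\Psi\Big(\int(\sin\xi+\sin z)\,d\mu\Big),\qquad\kappa\in\{0,1\}.
\end{equation}
Thus $m_t$ is an aggregate disturbance, $Y^i$ is a noisy record of it, and the team tries to cancel it by moving the coordinates $Z^i$.

For $\Psi(a)=|a|$ and $\Psi(a)=a^2/2$, Assumption \ref{as:lip} holds with $K$ independent of $\eta$. Assumption \ref{as:smooth} holds for the second choice, and Assumption \ref{as:cvx} holds when $\kappa=1$. These teams also satisfy Assumptions 2, 4 and 5 of \cite{SSY24}. The next theorem is proved in Appendix \ref{app:low}.

\begin{theorem}\label{thm:low}
For every $\tau\in[0,1)$ there are $\eta\in(0,1]$, $c_0>0$ and $N_0$ with the following property. Let $\kappa\in\{0,1\}$, and let either $\Psi(a)=|a|$ and $\lambda_N=N^{-1/2}$, or $\Psi(a)=a^2/2$ and $\lambda_N=N^{-1}$. For every $N\ge N_0$, the team \eqref{eq:ex}--\eqref{eq:excost} has a symmetric deterministic profile $\gamma^\star$ such that
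\[
\inf_{\gamma\in\Gamma_N^\tau}J_N(\gamma)\ \ge\ J_N(\gamma^\star)+c_0\lambda_N^{1+\kappa}.
\]
Consequently, $c_0\lambda_N^{1+\kappa}\le\Delta_N(\tau)\le\Delta_N(0)\le C\lambda_N^{1+\kappa}$.
\end{theorem}

The infimum includes asymmetric and randomized profiles. Since $\gamma^\star$ is symmetric and the Markovian projection preserves symmetry, the same four rates are also sharp when both infima are restricted to symmetric profiles.

In the proof, convexity of $\Psi$ bounds the cost from below by an average of $N$ single-DM problems. To leading order, each of these rewards correlation with an explicit signal, which involves the filter
\begin{equation}\label{eq:filter}
O_t=\int_0^te^{-(t-s)/2}\,dY_s=Y_t-\frac12\int_0^te^{-(t-s)/2}Y_s\,ds.
\end{equation}
A window misses a nondegenerate Gaussian component of $O_t$. The profile $\gamma^\star$ uses only this one number in addition to the current state.

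\begin{remark}
Assumption 6 of \cite{SSY24} fails for \eqref{eq:ex}, so it matters that our upper bounds do not use it. Take $U^i\equiv0$. The McKean--Vlasov product law is then driftless, and the density of the team's law with respect to it is $L=\exp(\sum_i\int_0^1m\,dY^i-I/2)$, where $I=N\int_0^1m_t^2dt$. Under the product law, $\E I=1/2$ and $\E I^2\le3/4$. Conditioning on the $\xi^j$ gives $\E\sqrt L=\E e^{-I/8}\le1-\frac1{16}+\frac3{512}$. Hence $\E|L-1|\ge\E(\sqrt L-1)^2>1/10$ for every $N$.
\end{remark}

\subsection{Continuous Costs and Coupled Diffusion Coefficients}

The two results below are proved in Appendix \ref{app:props}. The first concerns costs that are only continuous, as allowed in \cite[Assumption 4]{SSY24}.

\begin{proposition}\label{prop:norate}
Let $\tau\in[0,1)$, and let $\varepsilon_N>0$ tend to zero. There are $\eta\in(0,1]$ and a bounded uniformly continuous $\Psi\ge0$ such that the team \eqref{eq:ex}--\eqref{eq:excost} with $\kappa=0$ satisfies $\limsup_N\Delta_N(\tau)/\varepsilon_N=\infty$.
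\end{proposition}

The second uses a feature of continuous time: a DM can read its own diffusion coefficient off its path. Let $T$, $\UU$, $\xi^i$ and $m$ be as above, and consider the states $X^i=(\xi^i,Y^i)$ with $Y^i_0=0$ and
\begin{equation}\label{eq:vol}
dY^i_t=(2+m_t)\,dW^{i,2}_t,\qquad\hat c(x,u,\mu)=1+\frac\kappa2u^2-u\int\sin\xi\,d\mu.
\end{equation}
The drift and cost satisfy \eqref{eq:lip} and Assumption \ref{as:smooth}, and also Assumption \ref{as:cvx} if $\kappa=1$.

\begin{proposition}\label{prop:vol}
For the team \eqref{eq:vol}, $\Delta_N(0)\sim(\pi N)^{-1/2}$ if $\kappa=0$, and $\Delta_N(0)\sim(4N)^{-1}$ if $\kappa=1$.
\end{proposition}

\section{Conclusion}

Exact optimality of Markovian policies does not survive MF coupling of the drifts. Under Assumption \ref{as:lip}, the worst-case loss is of order $N^{-1/2}$. Smoothness of the coupling and strong convexity in the action, in the sense of Assumptions \ref{as:smooth} and \ref{as:cvx}, each double the exponent. A window shorter than the horizon does not change these orders. The upper bounds allow signaling, whereas in the examples no DM's action affects another DM's observations. Signaling therefore does not increase the worst-case order of the value of memory.

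\appendix

\section{Preliminary Bounds and Standard Facts}\label{app:pre}

Regard $(x^i,q^i)$ as the $i$th coordinate of $(\bx,\bq)$. Changing one atom moves an empirical measure by at most $1/N$ in total variation. Differences of the averaged coefficients are averages of such differences. Hence Assumption \ref{as:lip} gives
\begin{equation}\label{eq:o1}
|b^k_t|\le K,\qquad\osc_ib^k_t\le K/N\quad(i\ne k),\qquad\osc_ic\le3K/N,
\end{equation}
and Assumption \ref{as:smooth} gives in addition
\begin{equation}\label{eq:o2}
\osc_{ij}b^k_t\le K/N^2\quad(i,j,k\text{ distinct}),\qquad\osc_{ij}c\le5K/N^2.
\end{equation}
These bounds persist when each $(x^j,q^j)$ is a function of the path, or of the state, of DM$^j$. For a function $F$ of states or paths, $F^{[i]}$ denotes $F$ with its $i$th argument replaced by zero.

We use the following standard results.
\begin{itemize}
\item[(F1)] If $F$ is a real function of at most $N$ independent variables and $\osc_jF\le1/N$ for all $j$, then $\Pr(|F-\E F|>r)\le2e^{-2Nr^2}$ \cite{McD89}.
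\item[(F2)] The transition operators $\Pi^0_{t,r}$, $t<r$, of $dX=\sigma_t(X)dW$ have densities, and $\|\nabla\Pi^0_{t,r}\varphi\|_\infty\le C(r-t)^{-1/2}\|\varphi\|_\infty$ for bounded Borel $\varphi$ \cite[Sections 6.4--6.5]{Fri75}.
\item[(F3)] Let $B^1,\dots,B^n$ and $f$ be bounded Borel functions on $[0,s]\times\X^n$, and let $g\in C_b^\infty(\X^n)$. Then
\begin{equation}\label{eq:pde}
\partial_tv+\sum_{k=1}^n\Big(\tfrac12{\sf Tr}\big[\sigma_t\sigma_t^\top(x^k)\nabla_k^2v\big]+B^k\cdot\nabla_kv\Big)+f=0,\qquad v(s,\cdot)=g,
\end{equation}
has a solution in $W^{1,2}_{p,\rm loc}$ for all $p<\infty$, with $v$ and $\nabla v$ bounded and continuous. This follows from $L^p$ solvability, the maximum principle and local estimates \cite{Kry08}. It\^o's formula applies to $v$ along any process with these diffusion coefficients and a bounded adapted drift \cite[Section 2.10]{Kry80}. The bounds here may depend on $n$, and we use only their finiteness.
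\item[(F4)] If $\Sigma_n$ is a sum of $n$ i.i.d.\ nonlattice variables with mean $0$ and variance $1$, then $\sqrt n\Pr(|\Sigma_n|<a)\to a\sqrt{2/\pi}$ for every $a\ge0$ \cite{She64}. By monotonicity, the convergence is uniform for bounded $a$.
\end{itemize}

\section{Proof of Lemma \ref{lem:dom}}\label{app:dom}

Let $P=P^\gamma$, and let $\beta^k_t(\omega)$ be the drift of DM$^k$ as a function of $\omega\in\mathcal C^N$.

\emph{Step 1.} For a tuple $Q=(Q^1,\dots,Q^N)$ of laws on $\mathcal C$, put
\[
\bar\beta^k_t(\omega^k)=\int\beta^k_t(\omega)\prod_{j\ne k}Q^j(d\omega^j).
\]
Let $\Phi(Q)^k$ be the law of the solution of $dX=\bar\beta^k_t(X)dt+\sigma_t(X_t)dW$ with the given initial law. Let $d_t(Q,Q')$ be the largest total variation distance between the restrictions of $Q^k$ and $Q'^k$ to $[0,t]$.

By \eqref{eq:o1}, the drifts built from $Q$ and $Q'$ differ by at most $Kd_t(Q,Q')$ at time $t$. Girsanov's theorem and Pinsker's inequality give
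\[
d_t(\Phi Q,\Phi Q')^2\le C\int_0^td_s(Q,Q')^2ds.
\]
Some iterate of $\Phi$ is therefore a contraction for the complete metric $d_T$. Let $Q$ denote the product of the components of the fixed point.

\emph{Step 2.} Put $\Lambda^k_t=\sigma_t(\omega^k_t)^{-1}(\beta^k_t-\bar\beta^k_t)$. Apply (F1) to each component of $\beta^k_t$, conditionally on $\omega^k$. This gives $a=a(d,K)>0$ such that $\E^Q\exp(aN|\Lambda^k_t|^2)\le2$ for all $k$ and $t$.

Divide $[0,T]$ into $n=\lceil6T/a\rceil$ equal intervals $[t_{l-1},t_l]$, and set
\[
I_l=\sum_k\int_{t_{l-1}}^{t_l}\Lambda^k_t\cdot d\bar W^k_t,\qquad\langle I_l\rangle=\sum_k\int_{t_{l-1}}^{t_l}|\Lambda^k_t|^2dt,\qquad L_l=e^{I_l-\langle I_l\rangle/2},
\]
where the $\bar W^k$ are the driving Wiener processes under $Q$. Jensen's inequality over $k$ and $t$ gives $\E^Qe^{6\langle I_l\rangle}\le2$. Hence
\[
\E^QL_l^2\le\big(\E^Qe^{4I_l-8\langle I_l\rangle}\big)^{1/2}\big(\E^Qe^{6\langle I_l\rangle}\big)^{1/2}\le\sqrt2.
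\]
Let $Q_l$ have density $L_{l+1}\cdots L_n$ with respect to $Q$. Then $Q_0=P$ and $Q_n=Q$, and $Q_l$ agrees with $Q$ up to time $t_l$. By the Cauchy--Schwarz inequality,
\[
Q_{l-1}(A)=\E^{Q_l}[L_l\mathbf 1_A]\le(\E^QL_l^2)^{1/2}Q_l(A)^{1/2}\le2^{1/4}Q_l(A)^{1/2}.
\]
Iterating proves the lemma with $\theta=2^{-n}$.\qed

\medskip
Integrating the tails gives the form in which we use the lemma:
\begin{equation}\label{eq:conc}
Q(|\zeta|>r)\le2e^{-2Nr^2}\ \text{ for all }r>0\quad\Longrightarrow\quad\|\zeta\|_{L^p(P)}\le C_pN^{-1/2}\ \text{ for all }p<\infty.
\end{equation}

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

We keep the notation of Appendix \ref{app:dom}. Let $R^i$ be the law of the DMs $k\ne i$ when their drifts are $(\beta^k)^{[i]}$. Put $P'=Q^i\otimes R^i$ and $G=dP'/dP$. Under $P$, the density process $G_t$ is the stochastic exponential of a martingale $I$, and \eqref{eq:o1} gives
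\[
\langle I\rangle_T\le\int_0^T|\Lambda^i_t|^2dt+C/N.
\]
Thus $\langle I\rangle_T\le C$ surely, and $\|\langle I\rangle_T\|_{L^4(P)}\le C/N$ by \eqref{eq:conc}. The first bound shows that each moment of $\sup_tG_t$ and of $1/G$ is bounded uniformly in $N$. Since $G-1=\int_0^TG_t\,dI_t$, the Burkholder--Davis--Gundy (BDG) inequality gives
\begin{equation}\label{eq:G}
\|G-1\|_{L^4(P)}\le C\big\|\sup_tG_t\big\|_{L^8(P)}\|\langle I\rangle_T\|_{L^4(P)}^{1/2}\le CN^{-1/2}.
\end{equation}
Let $\bar g(\omega^i)=\int g(\omega^i,\cdot)\,dR^i$. Then $\E^P\bar g=\int g\,d(P^i\otimes R^i)$ and $\E^{P'}[g-\bar g]=0$. Therefore
\begin{equation}\label{eq:eg}
e(g)=\big|\E^P[(1-G)(g-\bar g)]\big|.
\end{equation}

\emph{Part (i).} We have $|g-\bar g|\le2w$, so the claim follows from \eqref{eq:G} and \eqref{eq:eg}.

\emph{Part (ii).} Write $g-\E^Q[g\mid\omega^i]=w\zeta$, with $\zeta=0$ where $w=0$. By (F1), applied conditionally on $\omega^i$, the variable $\zeta$ satisfies \eqref{eq:conc}. Moreover, $g-\bar g=w(\zeta-\bar\zeta)$, where $\bar\zeta=\E^{P'}[\zeta\mid\omega^i]$. The moment bounds on $G^{\pm1}$ give
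\[
\|\bar\zeta\|_{L^4(P)}\le C\|\bar\zeta\|_{L^8(P')}\le C\|\zeta\|_{L^8(P')}\le C\|\zeta\|_{L^{16}(P)}\le CN^{-1/2}.
\]
H\"older's inequality in \eqref{eq:eg} now yields
\[
e(g)\le\|w\|_{L^2(P^i)}\|1-G\|_{L^4(P)}\|\zeta-\bar\zeta\|_{L^4(P)}\le CN^{-1}\|w\|_{L^2(P^i)}.
\]
This proves the lemma.\qed

\section{Proof of Lemma \ref{lem:grad}}\label{app:grad}

\emph{Step 1.} Consider \eqref{eq:pde} with $n\le N$ and $s\le T$. Suppose that $|B^k|\le K$ and $\osc_iB^k\le K/N$ for $i\ne k$, and that $\osc_if\le\delta_f$ and $\osc_ig\le\delta_g$ for all $i$.

Fix $i$. Let $\Pi^{-i}_{t,r}$ be the transition operators of the coordinates $k\ne i$ with drifts $(B^k)^{[i]}$. Let $\Pi^i_{t,r}=\Pi^0_{t,r}\otimes\Pi^{-i}_{t,r}$, so that coordinate $i$ is driftless and independent of the others. It\^o's formula along this process gives
\begin{equation}\label{eq:duh}
v(t,\cdot)=\Pi^i_{t,s}(g-g^{[i]})+\int_t^s\Pi^i_{t,r}F^i_r\,dr+(\text{a function not depending on }x^i),
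\end{equation}
where
\[
F^i=B^i\cdot\nabla_iv+\sum_{k\ne i}\big(B^k-(B^k)^{[i]}\big)\cdot\nabla_kv+f-f^{[i]}.
\]
Put $a_1(t)=\max_k\|\nabla_kv(t,\cdot)\|_\infty$. Then $|F^i_r|\le2Ka_1(r)+\delta_f$, and (F2) gives
\[
a_1(t)\le C\delta_g(s-t)^{-1/2}+C\delta_f+C\int_t^s(r-t)^{-1/2}a_1(r)\,dr.
\]
By the singular Gronwall lemma \cite[Lemma 7.1.1]{Hen81},
\begin{equation}\label{eq:a1}
a_1(t)\le C\big(\delta_g(s-t)^{-1/2}+\delta_f\big).
\end{equation}

The function $V$ is the solution of \eqref{eq:pde} with $n=N$, $s=T$ and $g=0$, where $B^k$ and $f$ are the drifts and running cost of the given Markovian profile. So \eqref{eq:o1} and \eqref{eq:a1} give $|\nabla_iV|\le C/N$.

\emph{Step 2.} When $f=0$, substituting \eqref{eq:a1} in \eqref{eq:duh} gives $\osc_iv(t,\cdot)\le C\delta_g$ for every $i$. Apply this to the system of $N-1$ coordinates with drifts $(B^k)^{[i]}$. We obtain
\begin{equation}\label{eq:sg}
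\max_{j\ne i}\osc_j\Pi^{-i}_{t,r}g\le C\max_{j\ne i}\osc_jg,\qquad t<r,
\end{equation}
for smooth $g$. The bound extends to bounded Borel $g$. Indeed, mollification does not increase $\osc_jg$ and converges almost everywhere, and $\Pi^{-i}_{t,r}$ has a density by (F2) and Girsanov's theorem.

\emph{Step 3.} Now let Assumption \ref{as:smooth} hold, take $v=V$, and put $a_2(t)=\max_{k\ne j}\osc_j\nabla_kV(t,\cdot)$. This is finite by Step 1. For $j\ne i$, we bound $\osc_jF^i$ term by term, using \eqref{eq:o1}, \eqref{eq:o2} and $|\nabla_kV|\le C/N$:
\begin{itemize}
\item the term $B^i\cdot\nabla_iV$ contributes at most $Ka_2+C/N^2$;
\item each term with $k\ne i,j$ contributes at most $Ka_2/N+C/N^3$;
\item the term with $k=j$ is itself bounded by $C/N^2$;
\item the term $f-f^{[i]}$ contributes at most $5K/N^2$.
\end{itemize}
Hence $\osc_jF^i_r\le2Ka_2(r)+C/N^2$.

Take the difference of \eqref{eq:duh} at two values of $x^j$. Apply \eqref{eq:sg} to $F^i_r$ with its $i$th argument frozen, and then apply (F2) in that argument. This gives
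\[
a_2(t)\le C\int_t^T(r-t)^{-1/2}\big(a_2(r)+N^{-2}\big)dr.
\]
The singular Gronwall lemma yields $a_2\le C/N^2$.\qed

\section{Proofs of Theorems \ref{thm:up1} and \ref{thm:up2}}\label{app:up}

\begin{proof}[Proof of Theorem \ref{thm:up1}]
Let $P=P^\gamma$, let $V$ be the cost-to-go of $\nu$, and set
\[
H_t(\bx,\bq)=\sum_kb^k_t(\bx,\bq)\cdot\nabla_kV(t,\bx)+c(\bx,\bq).
\]
Let $\bq^{(i)}_t(\omega)$ have components $\gamma^j_t(\omega^j)$ for $j\le i$ and $\nu^j_t(\omega^j_t)$ for $j>i$. For a function $F(\bx,\bq)$, write
\[
\partial^iF=F(\omega_t,\bq^{(i)}_t)-F(\omega_t,\bq^{(i-1)}_t).
\]
We have $J_N(\nu)=\E V(0,X_0^{1:N})$. It\^o's formula under $P$ and equation \eqref{eq:pde} therefore give
\begin{equation}\label{eq:pd}
J_N(\gamma)-J_N(\nu)=\sum_{i=1}^N\int_0^T\E^Pg^i_t\,dt,\qquad g^i_t=\partial^iH_t=\sum_k\partial^ib^k_t\cdot\nabla_kV+\partial^ic.
\end{equation}
By \eqref{eq:o1} and Lemma \ref{lem:grad}, $|g^i_t|\le C/N$.

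Under Assumption \ref{as:smooth}, we also have $\osc_jg^i_t\le C/N^2$ for $j\ne i$. To see this, use both parts of Lemma \ref{lem:grad}, the bound $\osc_j\partial^ic\le5K/N^2$, and the following estimates:
\begin{itemize}
\item for $k=i$, $|\partial^ib^i_t|\le2K$ and $\osc_j\partial^ib^i_t\le2K/N$;
\item for $k\ne i,j$, $|\partial^ib^k_t|\le K/N$ and $\osc_j\partial^ib^k_t\le K/N^2$;
\item for $k=j$, $|\partial^ib^j_t\cdot\nabla_jV|\le C/N^2$.
\end{itemize}

Fix all paths other than $\omega^i$. Then $g^i_t$ has the form
\[
\int h(\omega^i_t,u)\,\big(\gamma^i_t(\omega^i)-\nu^i_t(\omega^i_t)\big)(du)
\]
for a bounded function $h$. By the definition of $\nu^i$, for a.e.\ $t$ every such expression has $P^i$-integral zero. Hence $\int g^i_t\,d(P^i\otimes R^i)=0$. Lemma \ref{lem:dec} with $w=C/N$ gives $|\E^Pg^i_t|\le C\lambda_N/N$, and the theorem follows from \eqref{eq:pd}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up2}]
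Use \eqref{eq:pd} with $\alpha$ and its cost-to-go in place of $\nu$ and $V$. Put
\[
\rho^i_t(\omega^i)=\Big(\int|u-\alpha^i_t(\omega^i_t)|^2\,\gamma^i_t(\omega^i)(du)\Big)^{1/2}.
\]
Under Assumption \ref{as:cvx}, the action of DM$^i$ enters only its own drift and its own summand of the cost. The bounds on the difference quotients and Lemma \ref{lem:grad} give $|g^i_t|\le C\rho^i_t/N$. Under Assumption \ref{as:smooth}, they also give $\osc_jg^i_t(\omega^i,\cdot)\le C\rho^i_t/N^2$ for $j\neq i$.

As a function of the action of DM$^i$, $H_t$ is strongly convex with modulus $\kappa/N$. Fix the other paths and apply Jensen's inequality conditionally on $\omega^i_t$. With norms taken in $L^2(P^i)$, this gives $\int g^i_t\,dP^i\ge\frac\kappa{2N}\|\rho^i_t\|^2$. Lemma \ref{lem:dec} with $w=C\rho^i_t/N$ then yields
\[
N\,\E^Pg^i_t\ge\frac\kappa2\|\rho^i_t\|^2-C\lambda_N\|\rho^i_t\|\ge\frac\kappa4\|\rho^i_t\|^2-\frac{C^2\lambda_N^2}\kappa.
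\]
Average over $i$ and integrate over $t$.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

Here $C$ may depend on $\tau$, but not on $\eta$, $N$ or the policies. The symbol $o(\cdot)$ refers to $N\to\infty$ with $\eta$ fixed, uniformly in time and in the policies. Put $p=1+\kappa$.

Replacing a randomized action by its mean preserves the dynamics and the window, and does not increase the cost. We may therefore consider only deterministic policies.

\medskip
\emph{Step 1: linearization of the cost.} Let $\Theta^i=Z^i_0+W^{i,3}$ and $A^i_t=\int_0^tU^i_sds$, so that $Z^i=\Theta^i+\eta A^i$. Define
\[
M_t=\frac1N\sum_j(\sin\xi^j_t+\sin\Theta^j_t),\qquad D_t=\frac1N\sum_j(\sin Z^j_t-\sin\Theta^j_t),\qquad S_t=\Psi'(M_t).
\]
The variable $NM_t$ is a sum of $N$ i.i.d.\ symmetric variables with a density, variance $1$ and modulus at most $2$. Its law depends neither on $t$ nor on the policies. Put $\ell_N=\E[S_tM_t]$. Then $\ell_N=1/N$ for $\Psi(a)=a^2/2$, and $\ell_N\sim\sqrt{2/(\pi N)}$ for $\Psi(a)=|a|$. In both cases $\ell_N\le1$, and $\ell_N$ is of order $\lambda_N$.

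Write $J_N=\underline J_N+\mathcal R_N$, where
\begin{gather*}
\underline J_N=\E\Psi(M_0)+\frac1N\sum_i\mathcal I^i,\qquad
\mathcal I^i=\E\int_0^1\Big[\frac\kappa2|U^i_t|^2+S_t(\sin Z^i_t-\sin\Theta^i_t)\Big]dt,\\
\mathcal R_N=\E\int_0^1\big[\Psi(M_t+D_t)-\Psi(M_t)-S_tD_t\big]dt.
\end{gather*}
By convexity, $\mathcal R_N\ge0$. In Steps 2--4 we study $\mathcal I^i$ for one fixed DM and drop its superscript.

\medskip
\emph{Step 2: what one DM knows about $S_t$.} Let
\[
\mathcal E_r=\exp\Big(\int_0^rm_s\,dY_s-\frac12\int_0^rm_s^2ds\Big),
\]
and define $P_0$ by $dP^\gamma=\mathcal E_1\,dP_0$. Under $P_0$, the process $(\xi,Y,\Theta)$ is a three-dimensional Brownian motion, and $X=(\xi,Y,Z)$ solves an autonomous equation with drift $(0,0,\eta U_t)$. By uniqueness in law, $X$ is independent of $(\xi^j,\Theta^j)_{j\ne i}$, and the latter processes keep their law. Norms in Steps 2--4 are taken under $P_0$. We claim that
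\begin{equation}\label{eq:score}
\big\|\E_0[S_t\mathcal E_1\mid X]-\ell_N\chi_t\big\|_2=o(\ell_N),\qquad
\chi_t=\sin\xi_t+\sin\Theta_t+\frac12\int_0^1e^{-|t-s|/2}dY_s.
\end{equation}

We have $|m_s|\le1$ and $\|m_s\|_q\le C_qN^{-1/2}$ for all $q<\infty$. Two applications of the BDG inequality to $d\mathcal E_r=\mathcal E_rm_r\,dY_r$ give
\begin{equation}\label{eq:E}
\|\mathcal E_r-1\|_q\le C_qN^{-1/2},\qquad\Big\|\mathcal E_1-1-\int_0^1m_s\,dY_s\Big\|_4\le C/N.
\end{equation}
Let $m'$ and $M'$ be $m$ and $M$ with the $i$th summand deleted, and let $S'_t=\Psi'(M'_t)$. Then $|m-m'|\le1/N$, and
\[
\|S_t\|_4+\|S'_t\|_4\le C\sqrt N\ell_N,\qquad\|S_t-S'_t\|_4=o(\sqrt N\ell_N).
\]
For $\Psi=|\cdot|$, the last estimate holds because $S_t\ne S'_t$ forces $|NM'_t|\le2$, an event whose probability tends to zero. Together with \eqref{eq:E}, these bounds show that
\[
\Big\|S_t\mathcal E_1-S_t-S'_t\int_0^1m'_s\,dY_s\Big\|_2=o(\ell_N).
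\]

We condition the two subtracted terms on $X$. Put $a=\sin\xi_t+\sin\Theta_t$. In the quadratic case, $\E_0[S_t\mid X]=a/N$. In the other case, symmetry of $M'_t$ shows that it equals $\sgn(a)\Pr(|NM'_t|<|a|)$, with $a$ held fixed. By (F4), in both cases it equals $\ell_Na+o(\ell_N)$.

By independence, the second term has conditional expectation $\int_0^1\E_0[S'_tm'_s]\,dY_s$. Modulo $2\pi$, each $\xi^j$ is a stationary reversible Markov process, and $\sin$ is an eigenfunction of its generator with eigenvalue $-1/2$. Since the $\xi^j$ and the $\Theta^j$ play symmetric roles in $M'$,
\[
\E_0[S'_tm'_s]=e^{-|t-s|/2}\,\E_0[S'_tm'_t]=\tfrac12e^{-|t-s|/2}\,\E_0[S'_tM'_t].
\]
Finally, $\E_0[S'_tM'_t]\sim\ell_N$. This proves \eqref{eq:score}.

\medskip
\emph{Step 3: the single-DM problem.} Put $v=(\E_0\int_0^1U_t^2dt)^{1/2}\le1$. Split according to whether $|\mathcal E_1-1|\le N^{-1/4}$, and use \eqref{eq:E} with $q=12$. This gives
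\[
\Big|\E\int_0^1U_t^2dt-v^2\Big|\le N^{-1/4}v^2+CN^{-13/4},
\]
and the last term is $o(\ell_N^2)$.

Next, $|A_t|\le1$, $\|A_t\|_2\le v$, and $|\sin Z_t-\sin\Theta_t-\eta A_t\cos\Theta_t|\le\eta^2|A_t|$. So \eqref{eq:score} gives
\[
\big|\E[S_t(\sin Z_t-\sin\Theta_t)]-\eta\ell_N\E_0[A_t\chi_t\cos\Theta_t]\big|\le(C\eta^2+o(1))\,\ell_Nv.
\]
For $r\le t$, with $O$ as in \eqref{eq:filter}, independence of Brownian increments gives
\[
\E_0\big[\chi_t\cos\Theta_t\,\big|\,X_{[0,r]}\big]=\cos\Theta_r\Big[e^{-(t-r)}\big(\sin\xi_r+\tfrac12O_r\big)+e^{-2(t-r)}\sin\Theta_r\Big].
\]
Integrate this over $t\in[r,1]$, and then replace $\Theta_r$ by $Z_r$. The replacement changes the result by at most $C\eta(1+|O_r|)$. We obtain
\[
\phi_r=\cos Z_r\Big[(1-e^{r-1})\big(\sin\xi_r+\tfrac12O_r\big)+\tfrac12(1-e^{2(r-1)})\sin Z_r\Big].
\]
This is an odd, progressively measurable functional of the DM's own path, and it depends on neither $\eta$ nor $N$. Since $A_t=\int_0^tU_r\,dr$, Fubini's theorem and the estimates above give
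\begin{equation}\label{eq:I}
\Big|\mathcal I-\frac\kappa2v^2-\eta\ell_N\E_0\int_0^1U_r\phi_r\,dr\Big|\le C\eta^2\ell_Nv+o(1)\big(\kappa v^2+\ell_Nv+\ell_N^2\big).
\end{equation}

\medskip
\emph{Step 4: policies with window $\tau$.} Let $P_*$ be the law under which $X$ is driftless. Its density $G$ with respect to the $P_0$-law of $X$ is a stochastic exponential with integrand bounded by $\eta$. Hence
\begin{equation}\label{eq:star}
\|G-1\|_4\le C\eta,\qquad|\E_0F-\E_*F|\le C\eta\|F\|_2\quad\text{for }F=F(X).
\end{equation}

For $r\le\tau$, put $\Xi_r=0$. For $r>\tau$, put
\[
\Xi_r=\int_0^{r-\tau}\big(e^{-(r-s)/2}-k_r\big)\,dY_s,
\]
where $k_r$ is the average of $e^{-(r-s)/2}$ over $s\in[0,r-\tau]$. Then $O_r-\Xi_r$ is a function of the window at time $r$, and under $P_*$ the variable $\Xi_r$ is independent of that window. Set
\[
\bar\phi_r=\phi_r-\tfrac12(1-e^{r-1})\,\Xi_r\cos Z_r,\qquad\bar\Phi_p=\E_*\int_0^1|\bar\phi_r|^pdr.
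\]
For $\tau<r<1$, the $P_*$-law of $\phi_r$ given the window is almost surely a nondegenerate Gaussian with mean $\bar\phi_r$. Therefore
\begin{equation}\label{eq:strict}
\bar\Phi_p<\E_*\int_0^1|\phi_r|^pdr,\qquad p=1,2.
\end{equation}
Neither side depends on $\eta$ or $N$.

Suppose now that the policy has window $\tau$. Then $\E_*[U_r(\phi_r-\bar\phi_r)]=0$. Since $Y$ is Brownian under $P_0$, each moment of $\phi_r$ and $\bar\phi_r$ is bounded uniformly. So
\[
\big|\E_0[U_r(\phi_r-\bar\phi_r)]\big|=\big|\E_0[U_r(\phi_r-\bar\phi_r)(1-G)]\big|\le C\eta\|U_r\|_2.
\]
Thus \eqref{eq:I} holds with $\bar\phi$ in place of $\phi$. By \eqref{eq:star}, the quantity $|\E_0\int_0^1U_r\bar\phi_r\,dr|$ is at most $\bar\Phi_1+C\eta$, and also at most $v(\bar\Phi_2+C\eta)^{1/2}$.

If $\kappa=0$, use the first bound. If $\kappa=1$, use the second and minimize the resulting quadratic in $v$. In both cases, averaging over the DMs gives
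\begin{equation}\label{eq:lower}
\underline J_N(\gamma)\ge\E\Psi(M_0)-\frac{(\eta\ell_N)^p}p\big(\bar\Phi_p+C\eta+o(1)\big),\qquad\gamma\in\Gamma^\tau_N.
\end{equation}

\medskip
\emph{Step 5: a better policy.} If $\kappa=0$, let $\psi=\sgn\phi$. If $\kappa=1$, let $\psi=\phi\mathbf 1_{\{|\phi|\le L\}}$. By \eqref{eq:strict}, we can fix $L\ge1$, depending only on $\tau$, so that in both cases
\[
\Phi_p:=\E_*\int_0^1\psi_r\phi_r\,dr>\bar\Phi_p.
\]
Under $\gamma^\star$, every DM uses
\[
U^i_t=-(\eta\ell_N)^\kappa\,\psi_t(X^i),
\]
which lies in $\UU$ for large $N$. We have $v\le L(\eta\ell_N)^\kappa$, and $\psi^2=\psi\phi$ when $\kappa=1$. So \eqref{eq:I} and \eqref{eq:star} give
\begin{equation}\label{eq:upper}
\underline J_N(\gamma^\star)\le\E\Psi(M_0)-\frac{(\eta\ell_N)^p}p\big(\Phi_p-C\eta-o(1)\big).
\end{equation}

It remains to bound $\mathcal R_N(\gamma^\star)$. Put $\delta=\eta(\eta\ell_N)^\kappa\le\eta$. The drifts are odd functions of the paths and the initial law is symmetric. By uniqueness in law, $P^{\gamma^\star}$ is invariant under $\omega\mapsto-\omega$. Since $\Theta^j=Z^j-\eta A^j$, the variable $D_t$ is an odd function of the paths, and so $\E D_t=0$. Also $\osc_jD_t\le2L\delta/N$. By (F1) and \eqref{eq:conc},
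\[
\E D_t^2\le C\delta^2/N.
\]

In the quadratic case, this gives $\mathcal R_N\le C\ell_N\delta^2$. For $\Psi=|\cdot|$, the integrand of $\mathcal R_N$ is at most $2|D_t|\mathbf 1_{\{|M_t|<|D_t|\}}$. The central limit theorem and Chebyshev's inequality give
\[
\Pr(|M_t|<|D_t|)\le\Pr(\sqrt N|M_t|\le\delta^{2/3})+\Pr(\sqrt N|D_t|>\delta^{2/3})\le C\delta^{2/3}+o(1).
\]
Apply the Cauchy--Schwarz inequality and note that $\ell_N\delta=(\eta\ell_N)^p$. In both cases we obtain
\[
\mathcal R_N(\gamma^\star)\le(\eta\ell_N)^p\big(C\eta^{1/3}+o(1)\big).
\]

Combining this with \eqref{eq:lower} and \eqref{eq:upper}, for every $\gamma\in\Gamma^\tau_N$ we have
\[
\underline J_N(\gamma)-J_N(\gamma^\star)\ge\frac{(\eta\ell_N)^p}p\big(\Phi_p-\bar\Phi_p-C\eta^{1/3}-o(1)\big).
\]
Fix $\eta$ so that $C\eta^{1/3}\le(\Phi_p-\bar\Phi_p)/2$ for $p=1,2$. Then there are $c_0>0$ and $N_0$ such that
\begin{equation}\label{eq:final}
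J_N(\gamma)\ge\underline J_N(\gamma)\ge J_N(\gamma^\star)+c_0\lambda_N^p,\qquad\gamma\in\Gamma^\tau_N,\quad N\ge N_0.
\end{equation}
The upper bounds follow from Theorems \ref{thm:up1} and \ref{thm:up2}.\qed

\section{Proofs of Propositions \ref{prop:norate} and \ref{prop:vol}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:norate}]
Take $\eta$, $c_0$, $N_0$, $S_t$ and $\gamma^\star$ from Appendix \ref{app:low}, for $\Psi=|\cdot|$ and $\kappa=0$. Put
\[
F_t=M_t+D_t=\frac1N\sum_j(\sin\xi^j_t+\sin Z^j_t),
\]
so that $\underline J_N=\int_0^1\E[S_tF_t]\,dt$. By (F1) and \eqref{eq:conc}, there is $C_0$ such that the standard deviation of $F_t$ is at most $s_N=C_0N^{-1/2}$ under every profile. We claim that for $\delta\ge4s_N$,
\begin{equation}\label{eq:trunc}
\E\min(|F_t|,\delta)\ge\E[S_tF_t]-\frac{s_N^2}{2\delta}.
\end{equation}
If $|\E F_t|\le\delta/2$, this follows from
\[
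\E(|F_t|-\delta)^+\le\E(|F_t-\E F_t|-\delta/2)^+\le s_N^2/(2\delta).
\]
Otherwise the left side of \eqref{eq:trunc} is at least $\delta/2-s_N\ge s_N$, while $\E[S_tF_t]\le s_N$ because $\E S_t=0$.

Choose $R\ge\max(4C_0,C_0^2/c_0)$, and let $N\ge N_0$ and $\delta\ge RN^{-1/2}$. By \eqref{eq:final} and \eqref{eq:trunc}, for the running cost $\min(|F_t|,\delta)$ every profile in $\Gamma^\tau_N$ costs at least $\frac{c_0}2N^{-1/2}$ more than $\gamma^\star$.

Pick $\beta\in(0,1)$ with $\beta/(1-\beta)\le c_0/(4R)$. Pick $N_0\le N_1<N_2<\cdots$ with $\varepsilon_{N_k}\le\beta^k/k$, and set
\[
\Psi(a)=\sum_{k\ge1}\beta^k\min\big(|a|\sqrt{N_k}/R,\,1\big).
\]
This function is bounded and uniformly continuous. For $N=N_k$, compare any profile in $\Gamma^\tau_N$ with $\gamma^\star$. The summands before the $k$th contribute a nonnegative difference, and the $k$th contributes at least $\beta^kc_0/(2R)$. The later ones together contribute at least $-\beta^{k+1}/(1-\beta)$. Hence $\Delta_{N_k}(\tau)\ge\beta^kc_0/(4R)\ge k\,\varepsilon_{N_k}c_0/(4R)$.
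\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vol}]
Let $p=1+\kappa$. The dynamics are uncontrolled, and $\min_{|u|\le1}(\frac\kappa2u^2-ua)=-|a|^p/p$ for $|a|\le1$. The quadratic variation of $Y^i$ has left derivative $(2+m_t)^2$, so a DM with full recall knows $m_t$ for $t>0$. Therefore
\[
\Delta_N(0)=\frac1p\int_0^1\big(\E|m_t|^p-\E|\hat m_t|^p\big)dt,\qquad\hat m_t=\E[m_t\mid\xi^1_t,Y^1_t].
\]

Fix $t>0$. Given all the paths $\xi^j$, the variable $Y^1_t$ is centered Gaussian with variance $\int_0^t(2+m_s)^2ds$. This variance tends to $4t$ in probability. So the total variation distance $d_N$ between this conditional law and $\mathcal N(0,4t)$ tends to zero in $L^2$. For Borel $g$ with $|g|\le1$, replacing the conditional law by $\mathcal N(0,4t)$ gives
\[
\sqrt N\,\big|\E[m_t\,g(\xi^1_t,Y^1_t)]\big|\le N^{-1/2}+2\|\sqrt Nm_t\|_2\|d_N\|_2.
\]
Thus $\sqrt N\hat m_t\to0$ in $L^1$. These variables are bounded in $L^4$ uniformly in $t$ and $N$, so $\int_0^1\E|\hat m_t|^pdt=o(N^{-p/2})$. The result follows from $\E|m_t|\sim(\pi N)^{-1/2}$ and $\E m_t^2=1/(2N)$.
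\end{proof}

\begin{thebibliography}{McD89}

\bibitem[AL26]{AL26}
M.~Arnese and D.~Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. \emph{arXiv:2603.10988}, 2026.

\bibitem[BS13]{BS13}
G.~Brunick and S.~Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{The Annals of Applied Probability}, 23(4):1584--1628, 2013.

\bibitem[DDJ24]{DDJ24}
S.~Daudin, F.~Delarue, and J.~Jackson. On the optimal rate for the convergence problem in mean field control. \emph{Journal of Functional Analysis}, 287, 2024.

\bibitem[Fri75]{Fri75}
A.~Friedman. \emph{Stochastic Differential Equations and Applications}, volume 1. Academic Press, 1975.

\bibitem[Gy\"o86]{Gyo86}
I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probability Theory and Related Fields}, 71:501--516, 1986.

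\bibitem[Hen81]{Hen81}
D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.

\bibitem[Jab19]{Jab19}
J.-F.~Jabir. Rate of propagation of chaos for diffusive stochastic particle systems via Girsanov transformation. \emph{arXiv:1907.09096}, 2019.

\bibitem[JL23]{JL23}
J.~Jackson and D.~Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. \emph{arXiv:2301.02901}, 2023.

\bibitem[JTT18]{JTT18}
J.-F.~Jabir, D.~Talay, and M.~Toma\v{s}evi\'c. Mean-field limit of a particle approximation of the one-dimensional parabolic-parabolic Keller--Segel model without smoothing. \emph{Electronic Communications in Probability}, 23, 2018.

\bibitem[KL02]{KL02}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}, 2002.

\bibitem[Kry80]{Kry80}
N.~V.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

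\bibitem[Kry08]{Kry08}
N.~V.~Krylov. \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}. American Mathematical Society, 2008.

\bibitem[KY22]{KY22}
A.~D.~Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Lac17]{Lac17}
D.~Lacker. Limit theory for controlled McKean--Vlasov dynamics. \emph{SIAM Journal on Control and Optimization}, 55(3):1641--1672, 2017.

\bibitem[Lac18]{Lac18}
D.~Lacker. On a strong form of propagation of chaos for McKean--Vlasov equations. \emph{Electronic Communications in Probability}, 23, 2018.

\bibitem[Lac23a]{Lac23a}
D.~Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. \emph{Probability and Mathematical Physics}, 4(2):377--432, 2023.

\bibitem[Lac23b]{Lac23b}
D.~Lacker. Independent projections of diffusions: Gradient flows for variational inference and optimal mean field approximations. \emph{arXiv:2309.13332}, 2023.

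\bibitem[McD89]{McD89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Mun26]{Mun26}
S.~Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. \emph{arXiv:2607.11062}, 2026.

\bibitem[She64]{She64}
L.~A.~Shepp. A local limit theorem. \emph{Annals of Mathematical Statistics}, 35:419--423, 1964.

\bibitem[SSY24]{SSY24}
S.~Sanjari, N.~Saldi, and S.~Y\"uksel. Decentralized exchangeable stochastic dynamic teams in continuous-time, their mean-field limits and optimality of symmetric policies. \emph{arXiv preprint}, April 2024.

\bibitem[Wit68]{Wit68}
H.~S.~Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6:131--147, 1968.

\end{thebibliography}
\end{document}
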